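\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,enumerate,geometry}
\usepackage[ruled]{algorithm2e}
\usepackage[page]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CL}{\mathcal{C}_L}

\title{Determining the Worst-Case Trust Region of the Kernel Descent Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel descent trains a variational quantum circuit with a classical model built from evaluations in which at most $L$ of the $m$ rotation angles are shifted. In this article we determine how far from the base point these evaluations can predict the objective. We take the worst case over all circuits with Pauli-type rotations, any number of qubits and an observable of norm at most one. For all $m>L\ge1$ and every displacement $\vartheta$ we give an explicit expression that equals the minimax error up to a factor $e\sqrt{L+1}$. This error passes from almost $0$ to almost its trivial value $1$ as $\sum_j\sin\min\{|\vartheta_j|,\pi/2\}$ crosses a window of width $O(L^{1/3})$ around $L$. The upper bound comes from a linear reweighting of the samples which, under independent shot noise, has at most the variance of the noisiest sample. The lower bound comes from explicit circuits. As $L\to\infty$, the $\ell_1$-radius within which the kernel descent model is accurate for all $m$ is asymptotic to $L/e$, while the best radius obtainable from its samples is asymptotic to $L$.
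\end{abstract}

\section{INTRODUCTION}

Variational quantum algorithms minimize an expectation value over the parameters of a quantum circuit \cite{cerezo}. Since circuit evaluations are expensive, it is attractive to spend a batch of them on a classical model of the objective and then to move as far as that model can be trusted. Quantum analytic descent \cite{qad} works in this way, and so does the kernel descent optimizer of Simon, Eble and Radons \cite{kd}.

Kernel descent of order $L$ samples the objective at all shifts in $\{0,\pm\frac{2\pi}{3}\}^m$ with at most $L$ non-zero entries. Its model is exact on the set $\CL$ of displacements with at most $L$ non-zero entries, and its error is $O(\|\vartheta\|^L\operatorname{dist}(\vartheta,\CL))$ as $\vartheta\to0$ \cite[Theorem 3]{kd}. This estimate has an unspecified constant, so it does not say how long a step may be. Nor does it say whether the same samples would support a better model. The problem of finding strong explicit bounds for such interpolants was left open in \cite[remark after Theorem 7]{interp}.

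We answer both questions in the worst case over circuits whose generators have eigenvalues $\pm1$ and whose observable has norm at most $1$. Put
\begin{equation}\label{eq:rho}
N=L+1,\qquad s_j=\sin\min\{|\vartheta_j|,\tfrac\pi2\},\qquad \rho(\vartheta)=\sum_{j=1}^m s_j ,
\end{equation}
\begin{equation}\label{eq:B}
B_L(\vartheta)=\inf_{\kappa\ge0}\ e^{-N\kappa}\prod_{j=1}^m\Big(s_j\sinh\kappa+\sqrt{1+s_j^2\sinh^2\kappa}\,\Big).
\end{equation}
Let $E_L(\vartheta)$ be the least worst-case error with which any method, linear or not, can predict the objective at displacement $\vartheta$ from the kernel descent samples. Theorems \ref{thm:upper} and \ref{thm:lower} show that, for all $m>L\geq1$ and $\vartheta\in[-\pi,\pi]^m$,
\begin{equation}\label{eq:main}
\frac{B_L(\vartheta)}{e\sqrt{L+1}}\ \le\ E_L(\vartheta)\ \le\ B_L(\vartheta).
\end{equation}
Theorems \ref{thm:upper} and \ref{thm:above} locate a sharp transition at $\rho=L$:
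\begin{equation}\label{eq:threshold}
E_L\le\exp\Big(-\frac{(N-\rho)^{3/2}}{3\sqrt N}\Big)\ \text{ if }\rho\le N,
\qquad
E_L\ge1-\frac{72\rho}{(\rho-L)^3}\ \text{ if }\rho>L .
\end{equation}
None of the constants depends on $m$ or on the number of qubits. The kernel descent model itself falls well short of these bounds. On the $\ell_1$-ball of radius $N/2$ its worst-case error over all $m$ grows exponentially in $L$, whereas our model has error at most $(e/4)^N$ there.

The closest explicit guarantees that we know of rest on Taylor expansion. Simon, Eble, Kowalski and Radons bound the Taylor error by a tail of the series for $\exp\|\vartheta\|_1$ \cite[Theorem 4]{interp}, which is small up to radius about $L/e$. Lerch et al.\ obtain polynomial-cost surrogates on cubes of width $O(1/m)$ in the worst case, and of width $O(1/\sqrt m)$ on average \cite{lerch}. In one variable, the gain of a factor $e$ over Taylor expansion is classical. It is expressed by Kapteyn's inequality for Bessel functions \cite[\S8.7]{watson}, and the corresponding expansion is used in Hamiltonian simulation \cite{lowchuang}. Our contribution is the multivariate law \eqref{eq:main}--\eqref{eq:threshold}, which holds for angles of arbitrary and unequal sizes.

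Several of our tools are borrowed. The terms that we reweight are a variant of the anchored decomposition \cite{kuo}, and they resemble the expansion in powers of sines used in Pauli propagation \cite{begusic,lerch}. Reweighting a truncated inclusion--exclusion sum by means of Chebyshev polynomials is an idea of Linial and Nisan \cite{linial}. Lemma \ref{lem:cheb} uses the Bernstein--Szeg\H{o} factorization of a weight \cite{szego}. The appendix builds on Hoeffding \cite{hoeffding} and Darroch \cite{darroch}, and its main lemma is in the spirit of Gurvits' capacity inequalities \cite{gurvits}.

\textbf{Content and Structure:} Section \ref{sec:alg} constructs the improved model, proves its guarantees and compares it with kernel descent. Section \ref{sec:lower} constructs the circuits that give the lower bounds. It also treats other choices of sample points and gives an application to polynomial approximation on the Boolean cube. Section \ref{sec:concl} lists open questions. A coefficient estimate is proved in the appendix.

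\section{ALGORITHM}\label{sec:alg}

We fix notation in Section \ref{sub:setting} and prove two univariate lemmas in Section \ref{sub:prelim}. Section \ref{sub:strategy} reduces prediction to a problem in one variable, Section \ref{sub:descr} solves that problem, and Section \ref{sub:comp} compares the result with kernel descent.

\subsection{Setting}\label{sub:setting}

Let $\F$ be the set of all functions $f\colon\R^m\to\R$ of the form
\[
f(\theta)=\langle\psi(\theta)|\mathcal M|\psi(\theta)\rangle,\qquad
|\psi(\theta)\rangle=C_{m+1}R_m(\theta_m)C_m\cdots R_1(\theta_1)C_1|0\rangle^{\otimes n}.
\]
Here $n$ is arbitrary, the $C_j$ are unitaries, $R_j(\theta_j)=\exp(-i\theta_jG_j/2)$ with $G_j$ Hermitian with eigenvalues $\pm1$, and $\mathcal M$ is Hermitian with $\|\mathcal M\|\le1$. This is the setting of \cite{kd} with a normalized observable. Every $f\in\F$ satisfies $|f|\le1$ and lies in $\operatorname{span}\{1,\cos,\sin\}$ as a function of each variable. The class $\F$ is invariant under translations, under sign changes of coordinates and under $f\mapsto-f$. We may therefore place the base point at $0$.

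Throughout, $1\le L<m$ and $\vartheta\in[-\pi,\pi]^m$. We use \eqref{eq:rho} and \eqref{eq:B}, and we write $c_j=\sqrt{1-s_j^2}$. For $\kappa\ge0$ we abbreviate
\[
\nu_j=\sqrt{1+s_j^2\sinh^2\kappa}=\sqrt{c_j^2+s_j^2\cosh^2\kappa}.
\]
Concavity gives $\operatorname{arsinh}(s_j\sinh\kappa)\ge s_j\kappa$, so $B_L(\vartheta)=1$ whenever $\rho(\vartheta)\ge N$. Letting $\kappa\to\infty$ shows that $B_L=0$ on $\CL$.

Let $Q_L=\{0,\pm\frac{2\pi}3\}^m\cap\CL$ and $K(x)=(1+2\cos x)/3$. Every $g\in\operatorname{span}\{1,\cos,\sin\}$ satisfies
\begin{equation}\label{eq:repr}
g(x)=\sum_{q\in\{0,\pm2\pi/3\}}K(x-q)\,g(q).
\end{equation}
The kernel descent model is
\[
\tilde f(\vartheta)=\sum_{q\in Q_L}f(q)\prod_{j=1}^mK(\vartheta_j-q_j),
\]
and it equals $f$ on $\CL$ by \eqref{eq:repr}. The quantity that we want to determine is
\[
E_L(\vartheta)=\inf_{\Phi\colon\R^{Q_L}\to\R}\ \sup_{f\in\F}\ \big|f(\vartheta)-\Phi(f|_{Q_L})\big| .
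\]
The choice $\Phi=0$ shows that $E_L\le1$.

\subsection{Technical preliminaries}\label{sub:prelim}

\begin{lemma}\label{lem:two}
Let $g$ be a real-valued finite sum of exponentials $e^{i\omega\theta}$ with $\omega\in[-1,1]$, and assume that $|g|\le1$ on $\R$. Then
\[
|g(\theta)-a\,g(0)|\le|e^{i\theta}-a|\qquad\text{for all }a\ge0,\ |\theta|\le\pi .
\]
\end{lemma}
\begin{proof}
We have $g^2+(g')^2\le1$. For $g=u+v\cos(\theta-\theta_0)$ this follows from $|u|+|v|\le1$. In general it is the Bernstein--Szeg\H{o} inequality for real entire functions of exponential type $1$ \cite{duffin}. Hence $\arcsin g$ is $1$-Lipschitz, and we can write $g(0)=\sin x$ and $g(\theta)=\sin y$ with $|y-x|\le|\theta|$. Then
$|\sin y-a\sin x|\le|e^{i(y-x)}-a|\le|e^{i\theta}-a|$.
\end{proof}

\begin{lemma}\label{lem:cheb}
Assume that $\vartheta$ has no zero entries. Put $d=m-N$ and
\[
W(x)=\prod_{j=1}^m\sqrt{s_j^2+c_j^2x^2}.
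\]
There are a real polynomial $T$ of degree $d$ and points $1\ge x_0>\dots>x_d\ge-1$ such that
\[
|T|\le W\text{ on }[-1,1],\qquad T(x_i)=(-1)^iW(x_i),\qquad x_{d-i}=-x_i .
\]
Moreover, $|T(1)|\le B_L(\vartheta)$.
\end{lemma}
\begin{proof}
The weight $W$ is continuous, positive, even and non-decreasing in $|x|$. Let $T$ be the monic polynomial of degree $d$ that minimizes $\max_{[-1,1]}|T|/W$, rescaled so that this maximum is $1$. By Chebyshev's theorem \cite[Chapter 3]{cheney}, $T$ is unique and $T/W$ takes the values $\pm1$ alternately at $d+1$ points. Uniqueness gives $T(-x)=(-1)^dT(x)$.

Thus $T$ has $d$ simple, symmetrically placed zeros. They cut $[-1,1]$ into $d+1$ intervals, each of which contains a point with $|T|=W$. Choose such points in the intervals to the right of $0$ and reflect them. If $d$ is even, there is also a middle interval. On it $|T|$ is largest and $W$ is smallest at $0$, so we may choose $0$.

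For the last claim fix $\kappa>0$, put $t=\cosh\kappa$, and consider the polynomials
\[
H(w)=w^d\,T\Big(\frac{w+w^{-1}}{2t}\Big),\qquad
\Pi(w)=\prod_{j=1}^m\frac{\nu_j(1+w^2)+ts_j(1-w^2)}{2t}.
\]
Since $|\nu_j-ts_j|<\nu_j+ts_j$, the polynomial $\Pi$ has no zeros in the closed unit disc. For $w=e^{i\alpha}$ we have
\[
|\Pi(w)|=\prod_j\frac{|\nu_j\cos\alpha-its_j\sin\alpha|}{t}=W\Big(\frac{\cos\alpha}{t}\Big)\ge|H(w)| .
\]
By the maximum principle, $|H|\le|\Pi|$ in the disc. At $w=e^{-\kappa}$ this reads
\[
e^{-d\kappa}|T(1)|\le e^{-m\kappa}\prod_j(\nu_j+s_j\sinh\kappa).
\]
Now take the infimum over $\kappa$.
\end{proof}

\subsection{Strategy}\label{sub:strategy}

Define functionals, acting on the $j$-th variable, by
\[
A_jg=c_j\,g(0),\qquad \Delta_jg=g(\vartheta_j)-c_j\,g(0).
\]
Applying one functional to each variable of $f$ gives a number. Set
\begin{equation}\label{eq:F}
F_k=\sum_{\substack{S\subseteq\{1,\dots,m\}\\|S|=k}}\ \prod_{j\in S}\Delta_j\prod_{j\notin S}A_j\ f,
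\qquad
F(x)=\prod_{j=1}^m(xA_j+\Delta_j)\,f=\sum_{k=0}^mF_k\,x^{m-k}.
\end{equation}
Then $F(1)=f(\vartheta)$. The top coefficients $F_0,\dots,F_L$ only involve values of $f$ on $\CL$, so they are known from the samples. The factors $c_j$ are chosen to make $F$ small on $[-1,1]$.

\begin{lemma}\label{lem:F}
For $f\in\F$ and $x\in[-1,1]$ we have $|F(x)|\le W(x)$.
\end{lemma}
\begin{proof}
The functional $xA_j+\Delta_j$ sends $g$ to $g(\vartheta_j)-(1-x)c_jg(0)$. If $|\vartheta_j|\le\pi/2$, Lemma \ref{lem:two} bounds its norm, with respect to the supremum norm on real functions, by
\[
|e^{i\vartheta_j}-(1-x)c_j|=\sqrt{s_j^2+c_j^2x^2}.
\]
If $|\vartheta_j|>\pi/2$, then $c_j=0$ and $s_j=1$, and the same bound is trivial. Apply the $m$ functionals one after another.
\end{proof}

It remains to recover $F(1)$ from the top $N$ coefficients of $F$ and the bound $|F|\le W$. We do this by dividing $F$ by the node polynomial of Lemma \ref{lem:cheb} and discarding the remainder.

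\subsection{Description of the algorithm}\label{sub:descr}

\begin{algorithm}[H]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{the samples $f|_{Q_L}$ and a displacement $\vartheta\in[-\pi,\pi]^m$}
\Output{a prediction $\hat f(\vartheta)$}
\nl If $\vartheta\in\CL$, return $\tilde f(\vartheta)$. Otherwise fix the variables with $\vartheta_j=0$ at $0$, and let $m$ be the number of remaining variables

\nl Compute $F_0,\dots,F_L$ from \eqref{eq:F} and \eqref{eq:repr}

\nl Take the points $x_0,\dots,x_d$ of Lemma \ref{lem:cheb} and expand $\prod_i(1-x_iz)^{-1}=\sum_{l\ge0}h_lz^l$

\nl Set $\omega_k=\prod_i(1-x_i)\cdot\sum_{l=0}^{L-k}h_l$ for $k=0,\dots,L$

\nl \Return $\hat f(\vartheta)=\sum_{k=0}^L\omega_kF_k$
\caption{Reweighted model}\label{alg}
\end{algorithm}

\medskip
The weights $\omega_k$ depend on $\vartheta$ but not on $f$. They require the solution of one univariate Chebyshev problem, for instance by the Remez algorithm. No additional circuit evaluations are needed.

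\begin{theorem}\label{thm:upper}
For all $f\in\F$ and $\vartheta\in[-\pi,\pi]^m$ the following holds.
\begin{enumerate}[(i)]
\item $|f(\vartheta)-\hat f(\vartheta)|\le B_L(\vartheta)$.
\item $\hat f(\vartheta)$ is a linear combination of the samples whose coefficient vector has Euclidean norm at most $1$. Hence, if the samples are replaced by independent unbiased estimates of variance at most $v$, the mean squared error is at most $B_L(\vartheta)^2+v$.
\item If $\rho=\rho(\vartheta)\le N$, then
\[
B_L(\vartheta)\le\min\Big\{\Big(\frac{e\rho}{2N}\Big)^N,\ \exp\Big(-\frac{(N-\rho)^{3/2}}{3\sqrt N}\Big)\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Zero entries of $\vartheta$ do not affect $B_L$ or $\rho$. If $\vartheta\in\CL$, then $\hat f(\vartheta)=f(\vartheta)$ and $B_L(\vartheta)=0$, and the coefficient vector is a subvector of the unit vector $\bigotimes_j\mathbf k_j$ defined below. So assume that $\vartheta$ has no zero entries and that $m\ge N$.

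(i) Let $\Omega(x)=\prod_{i=0}^d(x-x_i)$ and write $F=P\Omega+R$ with $\deg R\le d$. The quotient $P$ is the polynomial part of
\[
\frac{F(x)}{\Omega(x)}=\sum_{k}\sum_{l\ge0}F_k\,h_l\,x^{L-k-l}.
\]
Hence $P(1)\Omega(1)=\hat f(\vartheta)$, and $f(\vartheta)-\hat f(\vartheta)=R(1)$.

Let $\ell_0,\dots,\ell_d$ be the Lagrange polynomials of the points $x_i$. Since $1\ge x_0$, we have $(-1)^i\ell_i(1)\ge0$. Also $R(x_i)=F(x_i)$. Lemmas \ref{lem:F} and \ref{lem:cheb} therefore give
\[
|R(1)|\le\sum_i|\ell_i(1)|\,W(x_i)=\sum_i\ell_i(1)\,T(x_i)=T(1)\le B_L(\vartheta).
\]

(ii) By the symmetry of the points, $\sum_lh_lz^l=\prod_{x_i>0}(1-x_i^2z^2)^{-1}$, so $h_l\ge0$. If $x_0<1$, then $\sum_lh_l=1/\Omega(1)$. If $x_0=1$, then all $\omega_k$ vanish. In both cases $0\le\omega_k\le1$.

By \eqref{eq:repr}, evaluation at $\vartheta_j$ is represented by the vector $\mathbf k_j=(K(\vartheta_j-q))_q\in\R^3$. Applying \eqref{eq:repr} to $K(\vartheta_j-\cdot)$ shows that $\|\mathbf k_j\|^2=K(0)=1$. Let $\mathbf e$ be the basis vector belonging to $q=0$. Then $A_j$ and $\Delta_j$ are represented by $\mathbf a_j=c_j\mathbf e$ and $\mathbf b_j=\mathbf k_j-\mathbf a_j$, and
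\[
\langle\mathbf a_j,\mathbf b_j\rangle=c_j\big(K(\vartheta_j)-c_j\big)=c_j(1-c_j)/3\ge0 .
\]
Let $\mathbf v_S$ be the tensor product with factors $\mathbf b_j$ for $j\in S$ and $\mathbf a_j$ for $j\notin S$. It is supported on $Q_L$ if $|S|\le L$, and all inner products $\langle\mathbf v_S,\mathbf v_{S'}\rangle$ are non-negative. Consequently
\[
\Big\|\sum_{|S|\le L}\omega_{|S|}\mathbf v_S\Big\|^2\le\Big\|\sum_S\mathbf v_S\Big\|^2=\Big\|\bigotimes_j\mathbf k_j\Big\|^2=1 .
\]

(iii) Since $\operatorname{arsinh}y\le y$ for $y\ge0$, we have $B_L\le\exp(\rho\sinh\kappa-N\kappa)$ for every $\kappa\ge0$. The choice $e^\kappa=2N/\rho$ gives the first bound. The choice $\cosh\kappa=N/\rho$ gives the exponent
\[
-N(\kappa-\tanh\kappa)\le-\tfrac N3\tanh^3\kappa ,
\]
and $\tanh^2\kappa=1-\rho^2/N^2\ge1-\rho/N$. This gives the second bound.
\end{proof}

\begin{remark}[General generators]
Lemma \ref{lem:F} and the error estimate in part (i) only use that $f$ is real, bounded by $1$, and has frequencies in $[-1,1]^m$. They therefore hold for arbitrary Hermitian generators with spectrum in $[-1,1]$ and for all $\vartheta\in\R^m$, provided that $F_0,\dots,F_L$ are computed from the values of $f$ on $\CL$. The extension of kernel descent to such generators is proposed in \cite[Section 4]{kd}. We do not claim part (ii) in this generality.
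\end{remark}

\subsection{Comparison with existing approaches}\label{sub:comp}

Kernel descent has the same form as Algorithm \ref{alg}, with $K(\vartheta_j)$ in place of $c_j$ and with all weights equal to $1$. On $\ell_1$-balls its worst-case error is of Taylor type.

\begin{proposition}\label{prop:kd}
Let $e_L(r)$ be the supremum of $|f(\vartheta)-\tilde f(\vartheta)|$ over all $m>L$, $f\in\F$ and $\|\vartheta\|_1\le r$. Then $e_L(r)\le r^N/N!$ for all $r\geq0$, and $e_L(r)\ge\frac34\,r^N/N!$ for $r\le N/2$.
\end{proposition}
\begin{proof}
Let $\tilde A_jg=K(\vartheta_j)g(0)$ and $\tilde\Delta_jg=g(\vartheta_j)-\tilde A_jg$. By \eqref{eq:repr},
\[
\tilde f(\vartheta)=\sum_{|S|\le L}\ \prod_{j\in S}\tilde\Delta_j\prod_{j\notin S}\tilde A_j\ f ,
\]
and $f(\vartheta)$ is the same sum over all $S$. Clearly $\|\tilde A_j\|\le1$. We also have $\|\tilde\Delta_j\|\le|\vartheta_j|$. Indeed, for $|\vartheta_j|\le2\pi/3$, Lemma \ref{lem:two} gives
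\[
\|\tilde\Delta_j\|^2\le\sin^2\vartheta_j+(1-\cos\vartheta_j)^2/9\le\vartheta_j^2 ,
\]
and otherwise $\|\tilde\Delta_j\|\le4/3$.

Group the sets with $|S|\ge N$ by the set $S_0$ of their $N$ smallest elements. Within a group, the functionals with $j>\max S_0$ sum to evaluation at $\vartheta_j$. So the group contributes at most $\prod_{j\in S_0}|\vartheta_j|$, and the total is at most $\|\vartheta\|_1^N/N!$.

For the lower bound use the one-qubit objectives $\cos(\beta+\sum_j\theta_j)$, $\beta\in\R$, and $\vartheta=(r/m,\dots,r/m)$. For the worst $\beta$ the error is
\[
\Big|e^{ir}-\sum_{k\le L}\binom mkK(r/m)^{m-k}\big(e^{ir/m}-K(r/m)\big)^k\Big|
\ \xrightarrow{\,m\to\infty\,}\ \frac{r^N}{N!}\,\Big|\sum_{l\ge0}\frac{N!\,(ir)^l}{(N+l)!}\Big| .
\]
The real part of the last sum is an alternating series with decreasing terms. It is therefore at least $1-r^2/N^2\ge3/4$.
\end{proof}

At $r=N/2$, Stirling's formula gives $e_L(r)\ge\frac34(e/2)^N/(e\sqrt N)$. Since $\rho(\vartheta)\le\|\vartheta\|_1$, the error of $\hat f$ on the same ball is at most $(e/4)^N$. The reweighted model is still exact on $\CL$. The price is extra classical work at each point, and $\hat f$ is in general not a trigonometric polynomial.

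\section{LOWER BOUNDS}\label{sec:lower}

Call $f\in\F$ \emph{flat} if it vanishes identically on $\CL$. If $f$ is flat, then $f$ and $-f$ have the same samples, so $E_L(\vartheta)\ge|f(\vartheta)|$. They also have the same derivatives at $0$ up to order $L$, so our bounds apply to order-$L$ Taylor data as well. Section \ref{sub:setup} provides the building blocks for flat objectives, and Sections \ref{sub:every} and \ref{sub:thr} assemble them. Sections \ref{sub:other} and \ref{sub:cube} contain two complements.

\subsection{Setup for the hard circuits}\label{sub:setup}

Let $\A$ be the set of real-valued functions of the form
\[
f(\theta)=\sum_{x\in\{\pm1\}^m}\mu(x)\,e^{ix\cdot\theta},\qquad \sum_x|\mu(x)|\le1 .
\]
The real part of any complex-valued sum of this form also belongs to $\A$.

\begin{lemma}\label{lem:real}
We have $\A\subseteq\F$. Each $f\in\A$ is realized on $m+1$ qubits with $G_j=Z_jZ_{m+1}$ and $\mathcal M=X_{m+1}$.
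\end{lemma}
\begin{proof}
Label the basis states of the first $m$ qubits by their $Z$-eigenvalues $x$. Since $\sum|\mu(x)|\le1$, there is a unit vector $\sum_x|x\rangle(a_x|0\rangle+b_x|1\rangle)$ with $2\bar a_xb_x=\mu(x)$ for all $x$. Let $C_1$ prepare it and let the other $C_j$ be the identity. The rotations multiply $a_x$ by $e^{-ix\cdot\theta/2}$ and $b_x$ by $e^{ix\cdot\theta/2}$. The expectation of $X_{m+1}$ is then $\operatorname{Re}\sum_x\mu(x)e^{ix\cdot\theta}=f(\theta)$.
\end{proof}

The next lemma allows us to decrease the angles.

\begin{lemma}\label{lem:mono}
Let $\vartheta\in[-\pi,\pi]^m$ and $0\le\vartheta'_j\le|\vartheta_j|$ for all $j$. For every flat $f$ there is a flat $f^*$ with $f^*(\vartheta)=f(\vartheta')$. It uses at most $m$ additional qubits.
\end{lemma}
\begin{proof}
Signs are handled by replacing $G_j$ with $-G_j$. So it suffices to treat one coordinate, with $\phi:=\vartheta_j'<\vartheta_j\le\pi$.

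Add a qubit in a state $|a\rangle$ with $\langle a|Z|a\rangle=\tan(\phi/2)\cot(\vartheta_j/2)\in[0,1)$, and replace $G_j$ by $G_j\otimes Z$. For $x=\pm1$ we have
\[
\langle a|e^{-ix\vartheta_jZ/2}|a\rangle=\beta e^{-ix\phi/2},\qquad \beta=\frac{\cos(\vartheta_j/2)}{\cos(\phi/2)}\in[0,1).
\]
Since the inner products agree, there are one-qubit unitaries $V_x$ with
\[
V_x|a\rangle=|0\rangle,\qquad V_xe^{-ix\vartheta_jZ/2}|a\rangle=e^{-ix\phi/2}\big(\beta|0\rangle+\sqrt{1-\beta^2}\,|1\rangle\big).
\]
Let $P_\pm$ be the spectral projections of $G_j$. Apply $\sum_xP_x\otimes V_x$ directly after the rotation, and do not touch the new qubit again. At angle $\theta_j$ the original qubits then undergo the channel
\[
\varrho\mapsto P_+\varrho P_++P_-\varrho P_-+z\,P_+\varrho P_-+\bar z\,P_-\varrho P_+ ,
\]
where $z=z(\theta_j)$ satisfies $|z|\le1$, $z(0)=1$ and $z(\vartheta_j)=e^{-i\phi}$.

The value $z=e^{-i\xi}$ corresponds to $R_j(\xi)$, and every $z$ in the disc is an average of two such values. So the new objective $f^*(\theta)$ is an average of values of $f$ at two points that differ from $\theta$ only in coordinate $j$. It equals $f(\theta)$ if $\theta_j=0$. Hence $f^*$ is flat, and $f^*(\vartheta)=f(\vartheta')$.
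\end{proof}

For $\sigma_1,\dots,\sigma_m\in[0,1]$ put $\tau_j=\sqrt{1-\sigma_j^2}$ and
\[
u_j(\theta_j,w)=\tau_j\cos\theta_j+\frac{(1+\sigma_j)w-(1-\sigma_j)w^{-1}}2\,\sin\theta_j,
\qquad U(\theta,w)=\prod_{j=1}^mu_j(\theta_j,w).
\]

\begin{lemma}\label{lem:block}
\begin{enumerate}[(i)]
\item If $|w|=1$, then the two Fourier coefficients of $u_j(\cdot,w)$ have absolute values summing to $1$. In particular $|u_j|\le1$, and $\operatorname{Re}\big(\zeta\,U(\cdot,w)\big)\in\A$ whenever $|\zeta|=1$.
\item If $\theta\in\CL$, then $U(\theta,\cdot)$ is a Laurent polynomial with exponents in $[-L,L]$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $w=e^{i\alpha}$, the coefficient of $e^{\pm i\theta_j}$ is $\frac12(\tau_j\pm\sin\alpha\mp i\sigma_j\cos\alpha)$. Its absolute value is $\frac12(1\pm\tau_j\sin\alpha)$, which proves (i). Part (ii) holds because $u_j(0,w)=\tau_j$.
\end{proof}

\subsection{A matching bound at every point}\label{sub:every}

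Write $[w^N]$ for the coefficient of $w^N$, and put
\[
\gamma_N=\frac{N^Ne^{-N}}{N!}\ge\frac1{e\sqrt N}.
\]

\begin{theorem}\label{thm:lower}
For every $\vartheta\in[-\pi,\pi]^m$ there is a flat $f$ with $f(\vartheta)\ge\gamma_NB_L(\vartheta)$. It is realized on at most $2m+1$ qubits, with Pauli strings (up to sign) as generators and observable. Consequently
\[
\gamma_NB_L(\vartheta)\le E_L(\vartheta)\le B_L(\vartheta).
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{thm:upper}. Replacing each $\vartheta_j$ by $\min\{|\vartheta_j|,\pi/2\}$ does not change $B_L$. If $\rho>N$, decreasing the angles until $\rho=N$ does not change it either. By Lemmas \ref{lem:real} and \ref{lem:mono} it thus suffices to find a flat $f\in\A$ when $\vartheta\in[0,\pi/2]^m$ and $\rho\le N$.

For suitable $\sigma_j$ we take
\[
f(\theta)=[w^N]\,U(\theta,w)=\frac1{2\pi}\int_0^{2\pi}e^{-iN\alpha}\,U(\theta,e^{i\alpha})\,d\alpha .
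\]
This function is real. By Lemma \ref{lem:block} it lies in $\A$ and is flat.

Let $m'$ be the number of non-zero entries of $\vartheta$. If $m'<N$, then $B_L(\vartheta)=0$ and the zero function will do. If $m'=N$, take $\sigma_j=1$ where $\vartheta_j>0$ and $\sigma_j=0$ elsewhere. Then $f(\vartheta)=\prod_{\vartheta_j>0}s_j$, which is the limit of the expression in \eqref{eq:B} as $\kappa\to\infty$. Hence $f(\vartheta)\ge B_L(\vartheta)$.

Now let $m'>N$ and put
\[
\sigma_j=\frac{s_j\cosh\kappa}{\nu_j},\qquad\text{so that}\qquad\tau_j=\frac{c_j}{\nu_j}.
\]
The sum $\sum_j\sigma_j$ equals $\rho\le N$ at $\kappa=0$ and tends to $m'$ as $\kappa\to\infty$. Fix $\kappa\ge0$ with $\sum_j\sigma_j=N$. We will apply Lemma \ref{lem:coef} from the appendix to $U(w):=U(\vartheta,w)$ and $w_*=e^\kappa$.

If $\vartheta_j=0$, then $u_j(\vartheta_j,w)=1$. Otherwise $w\,u_j(\vartheta_j,w)$ is a quadratic with positive leading coefficient, which is non-positive at $w=0$ and positive at $w=1$. So it has one root in $(-\infty,0]$ and one root $\lambda_j\in[0,1)$. Hence
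\[
U(w)=P(w)\prod_{\vartheta_j>0}(1-\lambda_j/w),
\]
where $P$ has degree $m'>N$, positive leading coefficient and only non-positive roots.

Next substitute $w=e^{\kappa+y}$ and write $p_j=\nu_j+s_j\sinh\kappa$. The addition formulas give
\[
u_j(\vartheta_j,e^{\kappa+y})=p_j+\sigma_jp_j\sinh y+b_j(\cosh y-1),
\qquad b_j=s_j(\sinh\kappa+\sigma_j\cosh\kappa).
\]
Here we used that
\[
\tau_jc_j+b_j=p_j\qquad\text{and}\qquad s_j(\cosh\kappa+\sigma_j\sinh\kappa)=\sigma_jp_j .
\]
Differentiating at $y=0$ shows that $w_*U'(w_*)/U(w_*)=\sum_j\sigma_j=N$.

Moreover, $b_j-\sigma_j^2p_j=s_j(1-\sigma_j^2)\sinh\kappa\ge0$. For $y\ge0$, a termwise comparison of power series yields
\[
u_j(\vartheta_j,e^{\kappa+y})\ge p_j\big(1+\sigma_j\sinh y+\sigma_j^2(\cosh y-1)\big)\ge p_je^{\sigma_jy}.
\]
Therefore $U(w)/w^N\ge e^{-N\kappa}\prod_jp_j\ge B_L(\vartheta)$ for all $w\ge w_*$. Lemma \ref{lem:coef} now gives $f(\vartheta)=[w^N]U\ge\gamma_NB_L(\vartheta)$.
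\end{proof}

\subsection{The threshold}\label{sub:thr}

Slightly beyond $\rho=L$, a flat objective can almost reach the largest eigenvalue of its observable.

\begin{theorem}\label{thm:above}
If $\rho=\rho(\vartheta)>L$, there is a flat $f$, realized as in Theorem \ref{thm:lower}, with
\[
f(\vartheta)\ge1-\frac{72\rho}{(\rho-L)^3}.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:mono} we may assume that $\vartheta\in[0,\pi/2]^m$. Take $\sigma_j=s_j$ and put $\delta=\rho-L$.

Let $\xi$ be a random variable with density $\frac{20}{11\pi}(\sin x/x)^6$. Its characteristic function vanishes outside $(-6,6)$, and
\[
\mathbb E|\xi|^3\le\frac{40}{11\pi}\Big(\int_0^1x^3dx+\int_1^\infty x^{-3}dx\Big)<1 .
\]
Put $\alpha=6\xi/\delta$ and
\[
f(\theta)=\operatorname{Re}\ \mathbb E\big[e^{-i\rho\alpha}\,U(\theta,e^{i\alpha})\big].
\]
By Lemma \ref{lem:block}(i), $f\in\A$. For $k\le L$ we have $\rho-k\ge\delta$, and hence $\mathbb E\,e^{i(k-\rho)\alpha}=0$. So $f$ is flat by Lemma \ref{lem:block}(ii).

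As functions of $\alpha$,
\[
u_j(\vartheta_j,e^{i\alpha})=c_j^2+s_j^2\cos\alpha+is_j\sin\alpha\qquad\text{and}\qquad e^{is_j\alpha}
\]
agree to second order at $0$. Both have third derivative at most $s_j$ in absolute value, so they differ by at most $s_j|\alpha|^3/3$. Both are also bounded by $1$, which gives $|U(\vartheta,e^{i\alpha})-e^{i\rho\alpha}|\le\rho|\alpha|^3/3$. Thus
\[
f(\vartheta)\ge1-\tfrac\rho3\,\mathbb E|\alpha|^3\ge1-72\rho/\delta^3.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:radius}
Fix $\varepsilon\in(0,1)$.
\begin{enumerate}[(i)]
\item There is a constant $C_\varepsilon$ such that, for all $m>L\ge1$,
\[
E_L(\vartheta)\le\varepsilon\ \text{ if }\rho(\vartheta)\le L-C_\varepsilon L^{1/3},\qquad
E_L(\vartheta)\ge1-\varepsilon\ \text{ if }\rho(\vartheta)\ge L+C_\varepsilon L^{1/3}.
\]
\item Consider the largest $\ell_1$-radius on which a model has error at most $\varepsilon$ for all $m$ and all $f\in\F$. As $L\to\infty$, this radius is $(1+o(1))L/e$ for kernel descent. It is $L+O_\varepsilon(L^{1/3})$ both for Algorithm \ref{alg} and for the best model built from the same samples.
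\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from Theorems \ref{thm:upper} and \ref{thm:above}. The first claim in (ii) follows from Proposition \ref{prop:kd} and $(N!)^{1/N}\sim N/e$. For the second, note that $\rho(\vartheta)\le\|\vartheta\|_1$ and that $\rho(r/m,\dots,r/m)\to r$ as $m\to\infty$, and apply the same two theorems.
\end{proof}

For example, let $L=\lfloor\lambda m\rfloor$ with $0<\lambda<1$ fixed and $m\to\infty$. The samples then determine the objective, up to an exponentially small error, on each cube $[-a,a]^m$ with fixed $a<\arcsin\lambda$. For fixed $a\in(\arcsin\lambda,\pi]$, the minimax error at the corners tends to $1$.

\subsection{Other sample points}\label{sub:other}

The bounds above concern samples in $\CL$. For arbitrary sample points, a dimension count gives the following.

\begin{proposition}\label{prop:other}
Let $0\le k\le m$. Suppose that a deterministic, possibly adaptive algorithm uses exact evaluations to build a model. Suppose that, for every $f\in\F$, the model has error less than $1$ at all points of $\{0,\pi\}^m$ with at most $k$ non-zero entries. Then the algorithm needs at least $\sum_{i\le k}\binom mi$ evaluations in the worst case.
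\end{proposition}
\begin{proof}
Apply an $X$-rotation to each of $m$ qubits and measure a diagonal observable. This realizes
\[
f_a(\theta)=\sum_{|S|\le k}a_S\prod_{j\in S}\sin^2\frac{\theta_j}2\prod_{j\notin S}\cos^2\frac{\theta_j}2
\]
for any $a$ with $\max_S|a_S|\le1$. The value of $f_a$ at $\pi$ times the indicator vector of $S$ is $a_S$.

Run the algorithm on the zero function. If it makes fewer evaluations than claimed, then some $a$ with $\max_S|a_S|=1$ makes $f_a$ vanish at all of them. The algorithm returns the same model for $f_a$ and $-f_a$, so its error is at least $1$ for one of them.
\end{proof}

Fix $r\ge1$ and $\varepsilon\in(0,1)$, and let $m\to\infty$. Accuracy $\varepsilon$ on the region $\{\rho\le r\}$ then needs $\Omega(m^{\lfloor r\rfloor})$ evaluations for any deterministic method, and Algorithm \ref{alg} uses $m^{r+O_\varepsilon(r^{1/3})}$. On these regions the sample points of kernel descent thus have the best possible exponent, to leading order in $r$. Likewise, for fixed $L$, no deterministic method with $o(m^{L+1})$ evaluations reaches $\ell_1$-radius $\pi(L+1)$.

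\subsection{An application to the Boolean cube}\label{sub:cube}

For $\vartheta\in[0,\pi/2]^m$, let $\mathcal E_L(\vartheta)$ be the least uniform error with which a complex polynomial of degree at most $L$ approximates $x\mapsto e^{ix\cdot\vartheta}$ on $\{\pm1\}^m$.

\begin{corollary}
We have $\mathcal E_L\le B_L$. If $\rho\le N$, then $\mathcal E_L\ge\gamma_NB_L$. If $\rho>L$, then $\mathcal E_L\ge1-72\rho/(\rho-L)^3$. In particular, for fixed $\varepsilon\in(0,1)$, the least degree that achieves error $\varepsilon$ is $\rho+O_\varepsilon(1+\rho^{1/3})$, where $\rho=\sum_j\sin\vartheta_j$.
\end{corollary}
\begin{proof}
Apply Algorithm \ref{alg}, which is linear with real coefficients, to $\theta\mapsto e^{ix\cdot\theta}$. For $q\in\CL$, the sample $e^{ix\cdot q}$ is a polynomial of degree at most $L$ in $x$, and hence so is the output. Theorem \ref{thm:upper}, applied to $\cos(\beta+x\cdot\theta)$ for all $\beta$, bounds the error by $B_L$.

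In the stated ranges, the proofs of Theorems \ref{thm:lower} and \ref{thm:above} produce flat functions $f\in\A$. Differentiating at $0$ gives $\sum_x\mu(x)\prod_{j\in S}x_j=0$ for $|S|\le L$. For every polynomial $p$ of degree at most $L$ we therefore have
\[
f(\vartheta)=\sum_x\mu(x)\big(e^{ix\cdot\vartheta}-p(x)\big),
\]
so $|f(\vartheta)|\le\mathcal E_L$. The last claim follows from these bounds and Theorem \ref{thm:upper}(iii).
\end{proof}

The lower bound here is an instance of the method of dual polynomials \cite{bun}. For example, the character $z\mapsto e^{2\pi i(z_1+\dots+z_m)/3}$ on $\{0,1\}^m$ has approximate degree $\frac{\sqrt3}2m+O_\varepsilon(m^{1/3})$. For such symmetric examples the order $\Theta(m)$ is familiar from Paturi's theorem \cite{paturi}, and the problem is closely related to Rakhmanov's analysis of discrete Chebyshev polynomials \cite{rakhmanov}. The corollary requires no symmetry.

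\section{CONCLUSION}\label{sec:concl}

We determined, up to a factor $e\sqrt{L+1}$ at every point, how well the samples of kernel descent can predict a normalized objective in the worst case. For large $L$, the region that they control is a ball for the sum of sines $\rho$, with radius $L+O(L^{1/3})$. A reweighting of the samples reaches this boundary without amplifying independent shot noise. In $\ell_1$-radius it improves on kernel descent by an asymptotic factor of $e$, and no use of the same samples can improve on it by a further constant factor.

Our results concern the accuracy of the model. We have not run experiments, and we make no claim about the speed of the resulting optimizer. The following questions remain open.
\begin{itemize}
\item Where between $\gamma_NB_L$ and $B_L$ does $E_L$ lie in general?
\item With $O(m^L)$ freely chosen sample points, the best $\ell_1$-radius of a deterministic method lies between $(1-o(1))L$ and $\pi(L+1)$. What is the correct constant?
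\item Our hard circuits use up to $2m+1$ qubits. How does the region grow when the number of qubits is much smaller than $m$?
\item Is there a comparably accurate model that is a trigonometric polynomial in $\vartheta$ and is as cheap to evaluate as $\tilde f$?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{begusic} T. Begu\v{s}i\'c, K. Hejazi and G. K.-L. Chan, \emph{Simulating quantum circuit expectation values by Clifford perturbation theory}, arXiv:2306.04797.
\bibitem{bun} M. Bun and J. Thaler, \emph{Dual lower bounds for approximate degree and Markov--Bernstein inequalities}, arXiv:1302.6191.
\bibitem{cerezo} M. Cerezo et al., \emph{Variational quantum algorithms}, Nat. Rev. Phys. 3 (2021), 625--644.
\bibitem{cheney} E. W. Cheney, \emph{Introduction to Approximation Theory}, McGraw-Hill, 1966.
\bibitem{darroch} J. N. Darroch, \emph{On the distribution of the number of successes in independent trials}, Ann. Math. Statist. 35 (1964), 1317--1321.
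\bibitem{duffin} R. J. Duffin and A. C. Schaeffer, \emph{Some inequalities concerning functions of exponential type}, Bull. Amer. Math. Soc. 43 (1937), 554--556.
\bibitem{gurvits} L. Gurvits, \emph{Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all}, Electron. J. Combin. 15 (2008), R66.
\bibitem{hoeffding} W. Hoeffding, \emph{On the distribution of the number of successes in independent trials}, Ann. Math. Statist. 27 (1956), 713--721.
\bibitem{qad} B. Koczor and S. C. Benjamin, \emph{Quantum analytic descent}, arXiv:2008.13774.
\bibitem{kuo} F. Y. Kuo, I. H. Sloan, G. W. Wasilkowski and H. Wo\'zniakowski, \emph{On decompositions of multivariate functions}, Math. Comp. 79 (2010), 953--966.
\bibitem{lerch} S. Lerch, R. Puig, M. S. Rudolph, A. Angrisani, T. Jones, M. Cerezo, S. Thanasilp and Z. Holmes, \emph{Efficient quantum-enhanced classical simulation for patches of quantum landscapes}, arXiv:2411.19896.
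\bibitem{linial} N. Linial and N. Nisan, \emph{Approximate inclusion-exclusion}, Combinatorica 10 (1990), 349--365.
\bibitem{lowchuang} G. H. Low and I. L. Chuang, \emph{Optimal Hamiltonian simulation by quantum signal processing}, Phys. Rev. Lett. 118 (2017), 010501.
\bibitem{paturi} R. Paturi, \emph{On the degree of polynomials that approximate symmetric Boolean functions}, Proc. STOC 1992, 468--474.
\bibitem{rakhmanov} E. A. Rakhmanov, \emph{Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable}, Sb. Math. 187 (1996), 1213--1228.
\bibitem{interp} L. Simon, H. Eble, H.-H. Kowalski and M. Radons, \emph{Interpolating parametrized quantum circuits using blackbox queries}, arXiv:2310.04396.
\bibitem{kd} L. Simon, H. Eble and M. Radons, \emph{Introducing the kernel descent optimizer for variational quantum algorithms}, arXiv:2409.10257.
\bibitem{szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math. Soc., 1975.
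\bibitem{watson} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge Univ. Press, 1944.
\end{thebibliography}

\begin{appendices}
This appendix proves the coefficient estimate used in Theorem \ref{thm:lower}.

We need the following result of Hoeffding \cite[Theorem 5]{hoeffding}. Let $X$ be a sum of $M$ independent Bernoulli variables with mean $\mathbb EX=Mp$, and let $b,c$ be integers with $0\le b\le Mp\le c\le M$. Then $\Pr[b\le X\le c]$ is at least the corresponding probability for the binomial distribution with parameters $M$ and $p$. Take $b=c=N$, append variables that are identically $0$, and let $M\to\infty$. This gives
\begin{equation}\label{eq:hoeff}
\mathbb EX=N\quad\Longrightarrow\quad\Pr[X=N]\ge\gamma_N .
\end{equation}

The first lemma is a version of Darroch's bound on the mode of such a sum \cite{darroch}, in which the ``probabilities'' may exceed $1$. Its proof uses Hoeffding's reduction to equal entries.

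\begin{lemma}\label{lem:mode}
Let $k\ge1$ be an integer and let $y_1,\dots,y_M\ge0$ satisfy $\sum_iy_i\le k$. Write $\prod_i(1-y_i+y_iw)=\sum_l\pi_lw^l$. Then $\pi_{k+1}\le\pi_k$.
\end{lemma}
\begin{proof}
The difference $\pi_k-\pi_{k+1}$ is symmetric and multi-affine in $y$. Minimize it over the simplex of non-negative vectors with the given sum, and choose a minimizer with as few non-zero entries as possible.

Suppose that two non-zero entries, say $y_1$ and $y_2$, differ. With their sum and all other entries fixed, the function has the form $a+by_1y_2$. If $b<0$, making the two entries equal decreases it. If $b\ge0$, replacing them by $y_1+y_2$ and $0$ does not increase it. Both cases contradict our choice.

So the minimizer has $M'$ non-zero entries, all equal to some $y$ with $M'y\le k$. If $M'\le k$, then $\pi_{k+1}=0$ and $\pi_k\in\{0,y^k\}$. If $M'>k$, then $0<y\le k/M'<1$, so $\pi_k>0$ and
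\[
\frac{\pi_{k+1}}{\pi_k}=\frac{(M'-k)\,y}{(k+1)(1-y)}\le\frac k{k+1}.
\]
In both cases the minimum is non-negative.
\end{proof}

\begin{lemma}\label{lem:coef}
Let $N\ge1$. Let $P$ be a polynomial of degree greater than $N$, with positive leading coefficient and all roots in $(-\infty,0]$. Let $\lambda_1,\dots,\lambda_\ell\in[0,1)$ and
\[
U(w)=P(w)\prod_{i=1}^\ell(1-\lambda_i/w).
\]
If $w_*\ge1$ satisfies $w_*U'(w_*)\le N\,U(w_*)$, then
\[
[w^N]\,U\ \ge\ \gamma_N\inf_{w\ge w_*}\frac{U(w)}{w^N}.
\]
\end{lemma}
\begin{proof}
We use induction on $\ell$.

Let $\ell=0$. Since $wP'(w)/P(w)\to\deg P>N$ as $w\to\infty$, there is a $v\ge w_*$ with $vP'(v)=NP(v)$. The polynomial $P(vw)/P(v)$ is then the generating function of a sum of independent Bernoulli variables with mean $N$. By \eqref{eq:hoeff}, $[w^N]P\ge\gamma_NP(v)/v^N$.

Now let $\ell\ge1$. Write $U=(1-\lambda/w)V$ with $\lambda=\lambda_\ell$, and put $V_k=[w^k]V$. The factor $1-\lambda/w$ is positive and non-decreasing on $[1,\infty)$, so $V$ also satisfies $w_*V'(w_*)\le NV(w_*)$.

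The function $V(w)/w^N$ is positive on $[w_*,\infty)$ and tends to infinity. Let $v\ge w_*$ be a point at which it is minimal. The induction hypothesis gives
\[
V_N\ge\gamma_N\,V(v)/v^N .
\]
We also have $vV'(v)\le NV(v)$, with equality if $v>w_*$.

The polynomial $w^{\ell-1}V(vw)/V(v)$ takes the value $1$ at $w=1$, and all its roots are real and less than $1$. It can therefore be written as $\prod_i(1-y_i+y_iw)$ with $y_i>0$, and
\[
\sum_iy_i=\ell-1+\frac{vV'(v)}{V(v)}\le N+\ell-1 .
\]
Lemma \ref{lem:mode} with $k=N+\ell-1$ yields $vV_{N+1}\le V_N$. Hence
\[
[w^N]\,U=V_N-\lambda V_{N+1}\ge\Big(1-\frac\lambda v\Big)V_N\ge\gamma_N\Big(1-\frac\lambda v\Big)\frac{V(v)}{v^N}=\gamma_N\frac{U(v)}{v^N}.
\]
Since $v\ge w_*$, this proves the claim.
\end{proof}
\end{appendices}

\end{document}
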